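# Frustration beyond the percolation threshold in the next nearest neighbour Ising model on random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the zero energy transition of the anti-ferromagnetic next nearest neighbour Ising model at coupling ratio $\lambda=2$. For random graphs with connectivities two and three, Raymond and Wong predicted that the transition occurs at a percolation threshold, mean connectivity $\bar C=12/5$. We prove that the ground state energy is extensive for $2<\bar C\le 2.401$, so the prediction is false. We also prove that the energy density vanishes for $2.43\le\bar C<3$, which limits the correction to $0.03$. In this ensemble the value $12/5$ marks a different transition: apart from a vanishing fraction of vertices, the smallest unsatisfiable sets of interactions pass from logarithmic to at least linear size. When leaves are admitted, percolation gives the exact zero energy boundary if at most a fraction $1/\sqrt6$ of the half-edges belong to vertices of connectivity three, and fails to do so if this fraction exceeds $0.449$.

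## 1 Introduction

At zero temperature many frustrated spin systems reduce to constraint satisfaction problems. Some constraints fix the relative sign of two spins, while others leave a choice. On a random graph, percolation of constraints of the first kind typically produces many frustrated loops and an extensive energy. It is harder to decide whether the energy density vanishes as soon as they cease to percolate.

Raymond and Wong [1] met this question in the next nearest neighbour Ising model. They studied graphs in which every connectivity is $\lfloor\bar C\rfloor$ or $\lceil\bar C\rceil$, called the linear ensemble. For coupling ratio $\lambda=2$ and $2<\bar C<3$, the energetic cavity method [2] indicated a continuous transition at $\bar C=12/5$, both with replica symmetry and with one step of replica symmetry breaking (1RSB). They identified this value with a percolation threshold, and argued that it is probably the true boundary between zero and positive energy [1, section 7.4]. Their entropic analysis placed a spin glass transition at $2.49$, and their simulations showed no clear cut-off in this interval.

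The closest rigorous work concerns mixtures of 2-clauses and 3-clauses in random satisfiability, a model studied by Monasson et al. [3]. Achlioptas, Kirousis, Kranakis and Krizanc [4] proved that the 2-clauses alone determine the threshold when the fraction of 3-clauses is at most $2/5$, but not when it is large. Achlioptas and Menchaca-Mendez [5] obtained unsatisfiability bounds from an energetic form of the interpolation method of Franz and Leone [6] and Panchenko and Talagrand [7]; see [8] for a recent application of that method. These results concern independently sampled clauses. In the present model the three-spin constraints overlap along edges, and the effective two-spin constraints are mostly ferromagnetic, which is the wrong sign for interpolation. We know of no earlier rigorous treatment of the prediction in [1].

Our purpose is to decide this prediction and to find how far the percolation argument is valid. For the linear ensemble at $\lambda=2$, with $N$ vertices and ground state energy $E_0$, we prove that with high probability
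$$
E_0\ge c(\bar C)N\quad\text{for } 2<\bar C\le2.401,\qquad E_0=o(N)\quad\text{for } 2.43\le\bar C<3,
$$
where $c(\bar C)>0$. At $\bar C=12/5$ the proof comes down to the inequality $2\,(3/4)^3<1$. The corresponding balance can be reversed by adding leaves to the graph, and we obtain a family of ensembles for which percolation gives the exact boundary.

In section 2 we reduce the model to a problem on the vertices of connectivity three. In section 3 we derive the lower bound on the energy. It uses energetic interpolation [5–7], with a random walk argument of Salez [9] to handle the prescribed connectivities (see also [10]). In section 4 we derive the upper bound from a form of unit clause propagation [11]. We analyse it by branching processes and differential equations, following the approach of Achlioptas and Moore [12]. Section 5 states and proves the three theorems, and section 6 is a discussion. An appendix justifies the differential equations.

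## 2 The Model

Each vertex $i$ of a graph $G$ carries a spin $S_i=\pm1$. With the normalization of [1], the Hamiltonian at $\lambda=2$ is
$$
H(S)=\sum_iH_i,\qquad H_i=\frac12\Big(2S_i+\sum_{j\in nn(i)}S_j\Big)^2-H_i^0, \tag{1}
$$
where $nn(i)$ is the set of neighbours of $i$, and the constant $H^0_i$ makes $\min H_i=0$. Expanding the squares gives anti-ferromagnetic couplings between nearest and next nearest neighbours. We write $E_0=\min_SH(S)$.

An edge whose ends have equal spins is a *dimer*. The value of $H_i$ depends only on the connectivity of $i$ and the number of dimers at $i$:

| Connectivity | 0 dimers | 1 dimer | 2 dimers | 3 dimers |
|---|---|---|---|---|
| 1 | 0 | 4 | | |
| 2 | 0 | 2 | 8 | |
| 3 | 0 | 0 | 4 | 12 |

Zero energy therefore requires the dimers to form a matching on the vertices of connectivity three. This is a restricted form of the bipartizing matching problem [13].

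### 2.1 Graph ensembles

We take $G$ uniformly among simple graphs on $N$ vertices with prescribed connectivities in $\{1,2,3\}$. The fraction of half-edges at vertices of connectivity $C$ tends to $q_C$ as $N\to\infty$, and we assume $q_2,q_3>0$. Define
$$
q=q_3,\qquad h=\frac{q_2q_3}{1-q_2}. \tag{2}
$$
Every pair $q,h>0$ with $q+h\le1$ occurs, with $q_2=h/(q+h)$. The linear ensemble with $2<\bar C<3$ has $q_1=0$ and
$$
q=3-6/\bar C,\qquad h=1-q. \tag{3}
$$

We abbreviate "with probability tending to one" to whp. An ensemble is *frustrated* if $E_0\ge cN$ whp for some $c>0$, and *unfrustrated* if $E_0/N\to0$ in probability. We work in the configuration model, in which half-edges are paired uniformly. The resulting graph is simple with probability bounded away from zero [14], so statements that hold whp transfer to $G$. We also use the standard convergence of its local statistics to those of a branching process.

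### 2.2 The kernel representation

Let $n$, which is of order $N$, be the number of vertices of connectivity three. Follow each of their $3n$ half-edges through vertices of connectivity two. There are three outcomes.

- It is joined directly to a vertex of connectivity three. We record a *soft* edge, which is *violated* if it is a dimer.
- It reaches such a vertex after $k\ge1$ intermediate vertices. We record a *hard* edge with sign $J=(-1)^{k+1}$, which is *violated* if the product of its end spins is not $J$.
- It reaches a leaf. We call the half-edge *void*.

This labelled partial pairing is the *kernel*. The limiting fractions of soft half-edges, and of hard half-edges of the two signs, are
$$
q,\qquad h_+=\frac{q_2q_3}{1-q_2^2},\qquad h_-=q_2h_+ .
$$
Since $h_++h_-=h$, the hard edges have branching number $2h$. Their percolation threshold is $h=1/2$, which in the linear ensemble is $\bar C=12/5$.

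For spins on the kernel define the cost
$$
U(S)=\#\{\text{violated hard edges}\}+\#\{\text{vertices with at least two violated soft half-edges}\}, \tag{4}
$$
and let $U_0=\min_S U(S)$. If $Z$ components of $G$ are cycles, then
$$
2U_0\le E_0\le24U_0+4Z. \tag{5}
$$
For the first inequality, a violated hard edge forces energy at least $2$ at one of its intermediate vertices, and a vertex counted in (4) has energy at least $4$. For the second, extend an optimal kernel assignment by alternating spins along all paths and cycles. This needs one dimer for each violated hard edge, exciting at most two vertices, and one for each odd cycle component. Since $Z=o(N)$ whp, it suffices to study $U_0$.

The law of the kernel is invariant under permutations of its half-edges. We call such a random labelled pairing *exchangeable*.

**Lemma 1.** *Suppose two exchangeable labelled pairings have half-edge sets differing in at most $m$ elements, and their numbers of edges of each label differ by at most $m$. Then they can be coupled so that they differ in $O(m)$ edges. Their minimum costs then differ by $O(m)$.*

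*Proof.* Restrict both to the common half-edges, and delete uniformly chosen edges until the numbers with each label agree. Given these numbers both pairings are uniform, so they can be taken equal. Adding or deleting an edge changes $U(S)$ by at most two. ∎

We may therefore replace the kernel by any exchangeable one with the same limiting fractions, at a cost $o(n)$.

## 3 Interpolation method

We interpolate only a part of the hard edges, chosen to have symmetric signs. Set
$$
g=2h_-=\frac{2h^2}{q+2h},\qquad r=h_+-h_-=\frac{qh}{q+2h}. \tag{6}
$$
Note that $r\le q_2(1-q_2)/(1+q_2)<1/5$. By Lemma 1 we may use a uniform kernel with fixed numbers of three kinds of edge: soft edges, *aligned* hard edges with $J=+1$, and *fair* hard edges with independent uniform signs. These occupy fractions $q$, $r$ and $g$ of the half-edges.

**Proposition 2.** *Let $0<y\le\min\{g,1/6\}$, and define*
$$
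\begin{aligned}
\Sigma_1&=\Big[\frac{3(1-2h)}{2h}+y+\frac{3q}{4h^2}(1-2h+hy)^2\Big]\log2,\\
\Sigma_2&=3q^2y(2-y)^2\Big[\log\frac43-2qy\log\frac{10}9\Big].
\end{aligned} \tag{7}
$$
*If $\Sigma_1<\Sigma_2$, the ensemble is frustrated. If $\Sigma_1<0$, there is $c>0$ such that whp every assignment violates at least $cn$ hard edges.*

The quantity $y^2(\Sigma_1-\Sigma_2)$ plays the role of a zero energy complexity. The proof occupies the rest of this section.

### 3.1 Replacing edges by fields

Cut the fair edges, leaving $L=(3g+o(1))n$ half-edges which we call *stubs*. Write $S_i$ for the spin at the vertex of stub $i$. Fix $x\in[0,1]$ and $\mu>0$.

For $2k+\ell\le L$, choose uniformly $k$ disjoint pairs of stubs and $\ell$ further stubs. Join each pair by a fair edge. Declare each of the $\ell$ stubs *active* independently with probability $x$. An active stub $i$ carries a field $w_i=\pm1$, which adds one to the cost if $S_i\ne w_i$. Let $U_{k,\ell}(w)$ be the minimum cost of this system, and put
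$$
\Phi(k,\ell)=\mathbb E\log\mathbb E_w\exp\{-\mu U_{k,\ell}(w)\}. \tag{8}
$$
The inner average is over independent uniform fields, and the outer average is over everything else. Then $\Phi(L/2,0)=-\mu\mathbb EU_0$. Changing $k$ or $\ell$ by one changes $\Phi$ by at most $\mu$.

**Lemma 3.** *For fixed $x$ and $\mu$,*
$$
-\mu\,\mathbb EU_0\le\Phi(0,L)+\tfrac12Lx^2\log2+o(n). \tag{9}
$$

*Proof.* Fix a system with parameters $(k,\ell)$ and at least two unused stubs. Let $\langle\cdot\rangle$ be the average over $w$ with weight proportional to $\exp\{-\mu U_{k,\ell}(w)\}$, and let $\eta=1-e^{-\mu}$.

Costs are integers, so a new edge or field raises the minimum by one if every minimizer violates it, and otherwise leaves it unchanged. If $\chi$ is the weighted probability of the first event, the logarithm in (8) changes by
$$
\log(1-\eta\chi)=-\sum_{m\ge1}\frac{\eta^m}{m}\chi^m. \tag{10}
$$

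To evaluate $\chi^m$, take $m$ independent samples $w^1,\dots,w^m$ from $\langle\cdot\rangle$. Call two unused stubs $i,j$ equivalent if $S_iS_j$ takes a single value over all minimizers for all $m$ samples. Let $\nu_1,\nu_2,\dots$ be the fractions of unused stubs in the equivalence classes. For a fair edge between two independently chosen unused stubs, the mean of $\chi^m$ is $\langle\frac12\sum_c\nu_c^2\rangle$.

Call a stub frozen if, for each sample separately, its spin is the same in all minimizers. Let $\psi$ be the fraction of unused stubs that are frozen. Now add a random unused stub to the $\ell$ chosen ones, making it active with probability $x$. Its field is independent in the $m$ samples, so the mean of $\chi^m$ for this operation is $2^{-m}x\langle\psi\rangle$.

A frozen stub determines a vector in $\{\pm1\}^m$, and stubs with equal or opposite vectors are equivalent. The frozen stubs thus lie in at most $2^{m-1}$ classes. By the Cauchy–Schwarz inequality,
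$$
\tfrac12\sum_c\nu_c^2\ge2^{-m}\psi^2\ge2^{-m}(2x\psi-x^2).
$$
Insert this in (10), and use $\sum_m(\eta/2)^m/m\le\log2$. Requiring the two ends of the new edge to be distinct stubs changes its mean increment by at most $\mu/(L-2k-\ell)$. After averaging and rearranging,
$$
\Phi(k,\ell+1)\ge\frac{\Phi(k+1,\ell)+\Phi(k,\ell)}2-\frac{x^2}2\log2-\frac{\mu}{2(L-2k-\ell)}. \tag{11}
$$

We iterate (11) along a random walk, as in [9]. Start at $(0,L-2\lceil n^{2/3}\rceil)$. At each step decrease $\ell$ by one, and increase $k$ by one with probability $1/2$. Stop when $\ell=0$, or when $2k+\ell$ has moved by at least $n^{2/3}$.

Since $2k+\ell$ performs a simple random walk, whp we stop at $\ell=0$ with $k=L/2-O(n^{2/3})$. The last terms of (11) sum to $O(\mu n^{1/3})$. The Lipschitz property of $\Phi$ now gives (9). ∎

### 3.2 The system with fields

It remains to bound $\Phi(0,L)$. A *cluster* is a connected component of the graph of aligned edges, possibly a single vertex. A cluster and its vertices are *pinned* if it contains an active stub. Choose
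$$
a=2y-y^2,\qquad x=(y-ra)/g. \tag{12}
$$
The assumptions on $y$ give $0\le x\le1$.

In the limiting tree, say that a half-edge *pins* its vertex if it is an active stub or leads to one through aligned edges. The probability $y'$ of this event solves $y'=gx+r(2y'-y'^2)$. The right side is a contraction on $[0,1]$, so $y'=y$.

Consider the graph formed by the pinned vertices and the aligned and soft edges between them. Its components in the limiting tree are almost surely finite. To see this, enter a cluster through a soft edge. The expected number of other soft edges leaving it at distance $j$ from the entry is $2q(2r)^j$. The path to such an exit has $j+1$ side half-edges, so the cluster is pinned with conditional probability at most $(j+1)y$. The branching number of pinned clusters is therefore at most
$$
\sum_{j\ge0}2q(2r)^j(j+1)y=\frac{2qy}{(1-2r)^2}<1 .
$$

For a component $\mathcal K$ of this graph, let $\pi(\mathcal K)$ be the probability over $w$ that its own edges and fields admit cost zero. Different components involve disjoint terms of the cost and independent fields. Hence
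$$
\log\mathbb E_w e^{-\mu U_{0,L}(w)}\le\sum_{\mathcal K}\log\big[\pi(\mathcal K)+(1-\pi(\mathcal K))e^{-\mu}\big].
$$
All terms are non-positive, so we may retain only trees of bounded size and apply local convergence. We then let the size bound and $\mu$ tend to infinity. By monotone convergence, $\lim_{\mu\to\infty}\limsup_n\Phi(0,L)/n$ is at most the density per vertex of $\sum_{\mathcal K}\log\pi(\mathcal K)$ in the limiting tree. There are two contributions to this density.

**Consistency within clusters.** A cluster with $k\ge1$ active stubs can satisfy all its fields and aligned edges with probability $2^{1-k}$. On a forest, the sum of $k-1$ over pinned clusters is the number of active stubs, minus the number of pinned vertices, plus the number of aligned edges with pinned ends. Its density is
$$
3gx-\big[1-(1-y)^3\big]+\tfrac32r(2a-a^2)=3y^2-y^3-\tfrac32ra^2. \tag{13}
$$

**Soft edges between clusters.** Given this consistency, the pinned clusters have independent uniform spins. Since $\mathcal K$ is a tree, its soft edges are violated independently with probability $1/2$. A pinned vertex has at most two soft edges, so these edges form disjoint paths.

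Let $f_j$ be the probability that a path of $j$ edges has no two consecutive violations. Then $f_0=f_1=1$ and $f_j=f_{j-1}/2+f_{j-2}/4$. Thus $f_2=3/4$, and induction gives $3/4\le f_j/f_{j-1}\le5/6$ for $j\ge2$. It follows that
$$
f_j\le(3/4)^{j-1}(10/9)^{j-2}\qquad(j\ge2).
$$
The exponents count subpaths with two and three edges. The densities of such soft paths with all vertices pinned are respectively
$$
3q^2ya^2\qquad\text{and}\qquad\tfrac32q(2qya)^2=6q^3y^2a^2. \tag{14}
$$

Combining (9), (13) and (14),
$$
\begin{aligned}
\lim_{\mu\to\infty}\limsup_{n\to\infty}\frac{-\mu\mathbb EU_0}{n}\le{}&\Big[\tfrac32(gx^2+ra^2)-3y^2+y^3\Big]\log2\\
&-3q^2ya^2\log\tfrac43+6q^3y^2a^2\log\tfrac{10}9 .
\end{aligned} \tag{15}
$$
From $gx+ra=y$, $g+r=h$ and $r/g=q/(2h)$ we have
$$
gx^2+ra^2=\frac{y^2}h+\frac q{2h^2}(y-ha)^2.
$$
The right side of (15) is therefore $y^2(\Sigma_1-\Sigma_2)$.

If this is negative, then $\liminf\mathbb EU_0/n>0$. Interchanging two half-edges or reversing a sign changes $U_0$ by a bounded amount, so Azuma's inequality gives $U_0=\mathbb EU_0+o(n)$ whp. With (5), this proves the first statement of Proposition 2. For the second, repeat the proof keeping only the first term of (4), which removes the contribution (14). ∎

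## 4 Propagation method

Write $\kappa=q+h$, and let $v=1-\kappa$ be the fraction of void half-edges.

**Proposition 4.** *The ensemble is unfrustrated if*
$$
\Gamma(t)=1-2\kappa(1-t)+2q(1-qt)\big[v+\kappa(1-t)^2\big]>0\qquad\text{for all }0<t<1. \tag{16}
$$

If $\kappa\le1/2$, whp all but $o(n)$ kernel vertices lie in tree components, where every edge can be satisfied. We therefore assume $\kappa>1/2$. By Lemma 1 we may place a fixed number of void half-edges uniformly, pair the rest uniformly, and label the edges independently with probabilities $q/\kappa$ and $h_\pm/\kappa$.

### 4.1 The algorithm

We assign spins one at a time. An edge from an assigned vertex $i$ to an unassigned vertex is *forcing* if it is hard, or if $i$ already lies on a violated edge. Otherwise it is *pending*, with sign $S_i$. There are two rules.

1. An unassigned vertex on a forcing edge is assigned so as to satisfy that edge.
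2. An unassigned vertex on two pending edges of the same sign is assigned so as to satisfy both.

A *round* begins by choosing a pending edge uniformly and assigning its free end so as to satisfy it. The rules are then applied, with a fixed order of priority, until neither applies.

Between rounds there are no forcing edges, and every unassigned vertex is of one of three types. Type A has no pending edge, type B has one, and type D has two of opposite signs. An assigned vertex has at most two pending edges. If it has two we call them *twins*; violating one makes the other forcing.

Let $A,B,D$ be the numbers of vertices of the three types. Let $P=B+2D$ be the number of pending edges, $T$ the number of these having a twin, and $V$ the number of void half-edges at unassigned vertices.

### 4.2 The trajectory

Let $t_1=2-1/\kappa$. For $0\le t\le t_1$ define
$$
b=1-t,\qquad 1-\kappa p=\sqrt{1-2\kappa\big[(2\kappa-1)t-\kappa t^2\big]},\qquad u=b-p,\qquad z=u^2+2up+\tfrac12p^2 .
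$$
The expression under the root is at least $1/2$. The function $p$ vanishes at $0$ and $t_1$, and is positive between them. Direct substitution gives
$$
z=b^2-\tfrac12p^2,\qquad u=v+\kappa z,\qquad(1-\kappa p)^2=1-2\kappa b+2\kappa(v+\kappa b^2). \tag{17}
$$
Moreover $u>0$ for $t<t_1$, since $u(0)=1$, and $u=0$ would imply $v+\kappa b^2/2=0$.

We will show that the algorithm follows the curve
$$
\frac1n(A,B,D,V,T)=\big(u^3,\ 3u^2p,\ \tfrac32up^2,\ 3vz,\ 6q^2u^2b^2\theta\big), \tag{18}
$$
with the two signs equally represented, for a function $\theta(t)$ found below. On this curve $P=3upbn$, and a pending edge has a twin with probability $\tau=T/P=2q^2ub\theta/p$. The unassigned vertices have $3A+2B+D=3uzn$ non-pending half-edges. By (17), such a half-edge is void, soft or hard with probabilities
$$
v/u,\qquad qz/u,\qquad hz/u. \tag{19}
$$

Fix a small $\epsilon>0$. We start at the point $t=\epsilon$, $\theta=0$ of (18). To do so, take the prescribed number of unassigned vertices, and supply the pending edges from auxiliary assigned vertices of connectivity one. Attach these edges uniformly, subject to no vertex receiving two of the same sign. On the other half-edges, place $V$ voids and pair and label the rest as before. By Lemma 1, the pairing on these other half-edges can be coupled with the original kernel so that they differ in $O(\epsilon n)$ edges.

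### 4.3 A single round

A round reaches unassigned vertices by three kinds of move:

- X, along a newly revealed forcing edge;
- Y, along a newly revealed pending edge;
- K, along an old pending edge that has become forcing, or that starts the round.

When a vertex is assigned, its remaining half-edges are *opened*. We call them *tight* if the vertex lies on a violated edge, and *free* otherwise. A free half-edge produces an X move if it is hard, and a Y move if it is soft. A tight half-edge produces an X move unless it is void. A violated old pending edge produces a K move if it has a twin.

Until some vertex is reached twice, the round is asymptotically the following branching process.

| Move | Vertex reached | Probability | Outcome |
|---|---|---|---|
| X | A | $u^2/z$ | assigned; opens 2 free |
| X | B, in agreement | $up/z$ | assigned; opens 1 free |
| X | B, in conflict | $up/z$ | assigned; 1 violation; opens 1 tight |
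| X or Y | D | $p^2/(2z)$ | assigned; 1 violation |
| Y | A | $u^2/z$ | becomes B |
| Y | B, same sign | $up/z$ | assigned; opens 1 free |
| Y | B, opposite sign | $up/z$ | becomes D |
| K | B | $u/b$ | assigned; opens 2 free |
| K | D | $p/b$ | assigned; 1 violation; opens 1 tight |

Every violation in the table is on an old pending edge, and all other edges at its two ends are satisfied. A round that reaches no vertex twice therefore adds no cost.

We seek the mean numbers of X, Y and K moves per round in the form
$$
\mathbf m/\phi,\qquad \mathbf m=(3z\alpha,\ 3z\beta,\ 3ub\gamma),\qquad\alpha+\gamma=1.
$$
Put $\omega=2u+p(\alpha+\beta)$. According to the table, the moves $\mathbf m$ open $3u\omega$ free and $3up$ tight half-edges, and produce $\frac32p\omega$ violations. Using (19), the balance equations are
$$
\alpha=h\omega+\kappa p,\qquad\beta=q\omega,\qquad3ub\gamma=\phi+\tfrac32\tau p\omega. \tag{20}
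$$
The first two equations and (17) give
$$
\omega=\frac{2u+\kappa p^2}{1-\kappa p}=\frac{2(v+\kappa b^2)}{1-\kappa p},\qquad
\alpha+\beta=\kappa(\omega+p)=\frac{\kappa(2u+p)}{1-\kappa p}. \tag{21}
$$
The third then gives
$$
\phi=3ub(\gamma-q^2\theta\omega)=\frac{3ub}{1-\kappa p}\Big[1-2\kappa b+2q(1-q\theta)(v+\kappa b^2)\Big]. \tag{22}
$$
If $0\le\theta\le t$, the bracket is at least $\Gamma(t)$. Hence $\phi>0$, and $\alpha,\beta,\gamma>0$.

This makes the branching process subcritical. Let $\mathcal M$ be its mean matrix, and $\mathbf e$ the unit vector for a K move. Equations (20) say that $\mathbf m=\mathcal M\mathbf m+\phi\mathbf e$. A K move can produce both X and Y moves, so
$$
\mathcal M^2\mathbf m=\mathbf m-\phi(\mathbf e+\mathcal M\mathbf e)<\mathbf m
$$
in every coordinate. The spectral radius of $\mathcal M$ is thus less than one, and $\mathbf m/\phi$ is indeed the vector of means.

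### 4.4 Evolution over many rounds

Differentiating (17) in $t$ and using (21), we find
$$
u'=-(\alpha+\beta),\qquad p'=\beta-\gamma,\qquad z'=-(\omega+p). \tag{23}
$$
The table gives the mean changes in one round:
$$
\begin{aligned}
\phi\,\mathbb E\Delta A&=-3u^2(\alpha+\beta),&
\phi\,\mathbb E\Delta B&=3u^2(\beta-\gamma)-6up(\alpha+\beta),\\
\phi\,\mathbb E\Delta V&=-3v(\omega+p),&
\phi\,\mathbb E\Delta D&=3up(\beta-\gamma)-\tfrac32p^2(\alpha+\beta).
\end{aligned}
$$
By (23) these are the derivatives of the corresponding entries of (18). Those entries therefore solve the mean evolution, with $n\phi\,dt$ rounds in an interval $dt$.

It remains to follow the twins. The moves $\mathbf m$ produce $3u^2$ vertices that open two free half-edges. Each of these half-edges is left pending with probability $(qz/u)(u^2+up)/z=qb$. This contributes $6q^2u^2b^2$ to $\phi\,\mathbb E\Delta T$.

The number of old pending edges at newly assigned vertices, excluding the edges carrying K moves, is
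$$
3up(2\alpha+\beta+\gamma)+3p^2(\alpha+\beta)=-3p\,(ub)'.
$$
Each of these edges destroys a pair of twins with probability $\tau$, as does the first edge of a round. Every other K move belongs to a pair already counted. Thus
$$
\phi\,\mathbb E\Delta T=6q^2u^2b^2+6\tau p\,(ub)'-2\tau\phi .
$$
The last entry of (18) solves this equation precisely when
$$
\theta'=1-\frac{2\theta\phi}{3upb},\qquad\theta(\epsilon)=0. \tag{24}
$$
At $\theta=0$ the derivative is one, and while $0\le\theta\le t$ it is at most one. Hence $0\le\theta\le t$ throughout $[\epsilon,t_1-\epsilon]$. On this interval $\phi$ is bounded below, and the rounds are uniformly subcritical.

Appendix A shows that the algorithm then follows (18) whp up to $t=t_1-\epsilon$, with errors $o(n)$ and accumulated cost $o(n)$. At that time only $O(\epsilon n)$ edges are pending, and ignoring them costs $O(\epsilon n)$.

If $\kappa=1$, only $O(\epsilon n)$ vertices remain, and we assign them arbitrarily. If $\kappa<1$, the non-void fraction $\kappa z/u$ tends to $1-\kappa<1/2$ as $t\to t_1$. For small $\epsilon$ the remaining graph is then subcritical, so all but $o(n)$ of its vertices lie in trees, where every edge can be satisfied.

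In both cases $U_0=O(\epsilon n)$ whp. Since $\epsilon$ is arbitrary, Proposition 4 follows from (5). ∎

## 5 Results

### 5.1 The linear ensemble

**Theorem 1.** *At $\lambda=2$, the linear ensemble is frustrated for $2<\bar C\le2.401$, and unfrustrated for $2.43\le\bar C<3$.*

*Proof.* For $\bar C<12/5$ we have $h>1/2$. For small $y$ this gives $\Sigma_1<0<\Sigma_2$, and Proposition 2 applies.

For $12/5\le\bar C\le2.401$, equation (3) gives $0.5\le q\le0.5011$ and $0.4989\le h\le0.5$. Here $g>0.3$, so we may take $y=1/16$. Bounding each term of (7),
$$
\Sigma_1<(0.00662+0.0625+0.00169)\log2<0.0491,
$$
whereas
$$
\Sigma_2\ge\frac34\cdot\frac{961}{4096}\Big[\log\frac43-\frac{0.5011}{8}\log\frac{10}9\Big]>0.1759\times0.281>0.0494 .
$$
Proposition 2 applies again.

For $\bar C\ge2.43$ we have $q>0.53$ and $\kappa=1$, so
$$
\Gamma(t)=2t-1+2q(1-qt)(1-t)^2 .
$$
This is positive for $1/2\le t<1$. For $t\le1/2$ it is non-decreasing in $q\le1$, and hence
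$$
\Gamma(t)\ge0.06-0.6818\,t+2.1836\,t^2-0.5618\,t^3 .
$$
For $t\le0.4$ the right side is at least $0.06-0.6818t+1.95t^2$, which has negative discriminant. For $0.4\le t\le0.5$ it is at least $t(1.9t-0.6818)>0$. Proposition 4 completes the proof. ∎

At $\bar C=12/5$ no numerical work is needed, because
$$
y^2(\Sigma_1-\Sigma_2)=y^3\log\frac{27}{32}+O(y^4). \tag{25}
$$
The terms of order $y^2$ cancel, since the hard edges are critical. At order $y^3$ the hard edges contribute $\log2$. The soft paths through three pinned vertices contribute $3\log(3/4)$, which outweighs it.

### 5.2 Ensembles with leaves

Leaves allow $q$ to vary while the hard edges remain critical.

**Theorem 2.** *Let $\lambda=2$, and consider the ensembles of section 2.1, with $q,h>0$ and $q+h\le1$.*

*(a) Every ensemble with $h>1/2$ is frustrated.*

*(b) If $q\le1/\sqrt6$, the ensemble is unfrustrated for every $h\le1/2$. For these $q$, percolation of the hard edges gives the exact boundary.*

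*(c) Suppose that $q_*<q\le1/2$, where*
$$
q_*=\Big(\frac{\log2}{12\log(4/3)}\Big)^{1/2}=0.448\ldots
$$
*Then every ensemble with parameters sufficiently close to $(q,1/2)$ is frustrated, including those with $h<1/2$.*

*Proof.* Part (a) follows from Proposition 2 with small $y$. For (b), expanding (16) gives
$$
\Gamma(t)=(1-2h)(1-t+2qt)+(1-6q^2)\,t+2q\kappa\,t^2(1+2q-qt).
$$
On $(0,1)$ the first two terms are non-negative and the last is positive, so Proposition 4 applies. For (c), at $h=1/2$ we have
$$
\Sigma_1-\Sigma_2=y\big[\log2-12q^2\log(4/3)\big]+O(y^2).
$$
Fix $y<\min\{g,1/6\}$ small enough that this is negative. By continuity, Proposition 2 applies with the same $y$ at all nearby parameters. ∎

For example, vertices of connectivity one, two and three in the proportions $4:25:12$ give $q=2/5$ and $h=1/2$. This ensemble lies exactly on the zero energy boundary, although fewer than a tenth of its vertices are leaves.

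### 5.3 The size of unsatisfiable sets

We return to the linear ensemble, to identify what does change at $12/5$. Call a set $\Lambda$ of vertices *satisfiable* if some assignment has $H_i=0$ for all $i\in\Lambda$. Call an edge of $G$ *rigid* if it has an end of connectivity two.

**Theorem 3.** *Consider the linear ensemble at $\lambda=2$. There are positive constants $\delta$ and $K$, depending on $\bar C$, such that the following hold whp.*

*(a) If $2<\bar C<12/5$, then the complement of any set of at most $\delta N$ vertices contains an unsatisfiable set of size at most $K\log N$.*

*(b) If $12/5<\bar C<3$, then the set $R$ of vertices on cycles of rigid edges has size $o(N)$, and every set of at most $\delta N$ vertices outside $R$ is satisfiable.*

*Proof.* (a) By the second statement of Proposition 2, there is $c>0$ such that whp every assignment has at least $cN$ rigid dimers. After deleting at most $cN/6$ vertices, every assignment still has at least $cN/2$.

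In the remaining graph of rigid edges, grow a ball until the number of edges leaving it is less than $c/2$ times its number of vertices. Until then its size grows by a factor at least $1+c/6$ at each step, so its radius is $O(\log N)$. Remove the ball and repeat. Fewer than $cN/2$ edges join different balls, so some ball is not bipartite. It contains an odd cycle of length $O(\log N)$, whose vertices form an unsatisfiable set.

(b) Since $h<1/2$, the components of rigid edges are finite trees in the local limit. This gives $|R|=o(N)$. For the second assertion we count small subgraphs, in the manner of Chvátal and Szemerédi [15].

Let $F$ be a minimal set of kernel edges having positive minimum cost. It is connected, and has no vertex of degree one. No soft edge of $F$ has both ends of degree two in $F$. Otherwise we could remove these two vertices, achieve zero cost on the rest, and restore them so as to satisfy their other edges. A violation of the soft edge alone costs nothing. Soft loops do not arise, since $G$ is simple.

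Thus either $F$ is a cycle of hard edges, or it has $j\ge1$ vertices of degree three and every edge avoiding these vertices is hard. In the second case let $s$ be its number of vertices, so that it has $m=s+j/2$ edges.

Fix $h'\in(h,1/2)$, and condition on the number of hard edges, which whp is at most a fraction $h'$ of all kernel edges. The kernel is then a uniform pairing with a uniform subset of hard edges. For $s\le\delta'n$, the expected number of subgraphs of the second kind is at most
$$
\binom ns\binom sj\,3^s\,\frac{(2m-1)!!}{(3n-2m)^m}\,h'^{\,m-3j}\le\binom sj\rho^s\xi^j,
\qquad\rho=\frac{2h'}{1-\delta'},\quad\xi=h'^{-3}\sqrt{s/n}.
$$
Here we used $(2m-1)!!\le2^ms!\,m^{j/2}$ and $m\le3s/2$, and we choose $\delta'$ so small that $\rho(1+h'^{-3}\sqrt{\delta'})<1$. The sum over $j\ge1$ is at most $s\xi\rho^s(1+\xi)^s$, and its sum over $s\le\delta'n$ is $O(n^{-1/2})$. Hence whp every set of at most $\delta'n$ kernel edges containing no hard cycle admits cost zero.

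Now let $\Lambda$ avoid $R$, with $|\Lambda|\le\delta'n/3$. Take the kernel edges whose paths in $G$, including their ends, meet $\Lambda$. There are at most $\delta'n$ of them, and they contain no hard cycle. A zero cost assignment, extended by alternating spins along these paths, satisfies $\Lambda$. ∎

## 6 Discussion

For the linear ensemble at $\lambda=2$, the percolation threshold and the zero energy transition are distinct. In the interval $12/5<\bar C\le2.401$ the ground state energy is extensive, yet outside a set of $o(N)$ vertices any $\delta N$ interactions can be satisfied together. The frustration in this phase cannot be found by examining small parts of the graph. The width of the phase is between $0.001$ and $0.03$, which may explain why it was not resolved numerically in [1].

Our results concern the energy density. They do not assert that $E_0$ is exactly zero in the unfrustrated regime, since a short odd cycle of rigid edges already prevents this. We have also not proved that there is a single transition in $[2.401,2.43]$, or that a dynamical transition accompanies it.

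The fields in section 3 are the simplest possible: each stub is either free or pinned in every sample. A richer distribution of fields should improve both $2.401$ and $q_*$. It would be interesting to determine where, between $q=0.408$ and $q=0.449$, the zero energy boundary leaves the percolation line.

## Appendix A. Implementation of the differential equation method

We use Theorem 5.1 of Wormald [16] in the following form. Consider a process with a fixed number of coordinates, each $O(n)$. Suppose that whenever its value divided by $n$ lies in a bounded open set $\Omega$, the following hold uniformly, conditionally on the history:

- the next increment is $O(\log^2n)$ with probability $1-O(n^{-2})$;
- its mean is $\mathbf f(\text{value}/n)+o(1)$, where $\mathbf f$ is Lipschitz on $\Omega$.

Then whp the value after $\sigma n$ steps is $n\mathbf x(\sigma)+o(n)$, where $\mathbf x'=\mathbf f(\mathbf x)$ with the corresponding initial condition. This holds uniformly on any compact interval on which the solution stays in $\Omega$.

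### A.1 The conditional law between rounds

The history records the assigned vertices, their spins, the order of assignment, the edges between them and the labels of all their half-edges. It also records the edges that started the rounds. It does not record the unassigned ends of pending edges.

The coordinates of the process are
$$
(M,\ V,\ P_+,\ P_-,\ T_+,\ T_-),
$$
where $M$ is the number of unassigned vertices and the subscripts denote signs. They are determined by the history.

Given the history, the pending edges are attached uniformly to half-edges of unassigned vertices, subject to no vertex receiving two of the same sign. Among the other half-edges, $V$ uniformly chosen ones are void, and the rest are paired uniformly with independent labels.

To verify this, observe that every such completion reproduces the recorded run. An edge that is pending now has been pending ever since its first end was assigned. Hence no currently unassigned vertex was ever eligible for either rule. The eligibility of the other vertices depended only on recorded edges.

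Given $D$, the type counts are $B_\pm=P_\pm-D$ and $A=M-P_+-P_-+D$. The conditional probability of $D$ is proportional to
$$
\frac{3^{B_++B_-}\,6^D}{A!\,B_+!\,B_-!\,D!}.
$$
The ratio of consecutive weights is $2B_+B_-/[3(A+1)(D+1)]$. Its logarithm decreases by at least a constant times $1/n$ at each step. Thus, except with probability $\exp\{-cn^{1/3}\}$, $D$ is within $n^{2/3}$ of the admissible solution of
$$
3AD=2B_+B_- . \tag{A.1}
$$
The curve (18) satisfies (A.1). For $\epsilon\le t\le t_1-\epsilon$ all its type counts are of order $n$, so near this part of the curve the solution of (A.1) is a smooth function of the rescaled coordinates.

### A.2 The increments

Reveal the types of the unassigned vertices, and then reveal connections as the round requires them. Give each move a sign: the spin demanded for an X move, and the sign of the edge otherwise. With $W=3A+2B+D$, the branching probabilities are formed from the label probabilities and the ratios
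$$
\frac{3A}W,\quad\frac{2B_\pm}W,\quad\frac DW,\quad\frac VW,\quad\frac{B_\pm}{P_\pm},\quad\frac D{P_\pm},\quad\frac{T_\pm}{P_\pm}.
$$
Taking $D$ from (A.1) defines a branching process with six types and bounded offspring. On (18), forgetting the signs gives the process of section 4.3. The six-type process is therefore uniformly subcritical in a small neighbourhood $\Omega$ of this compact curve, and its total size has an exponential tail.

Its mean increments define the function $\mathbf f$. They are obtained by inverting the identity minus the mean matrix, so $\mathbf f$ is smooth. It is also symmetric under reversal of all spins, so the two signs remain equally represented along a solution that starts with them equal.

During the first $\log^2n$ moves, the actual sampling probabilities differ from those of the branching process by $O(n^{-1/3})$. Call a newly revealed connection a *collision* if it leads to a vertex already reached in this round. Each connection is a collision with conditional probability $O(\log^2n/n)$. Thus a collision occurs among these moves with probability $O(\log^4n/n)$, and three occur with probability $o(n^{-2})$.

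Two collisions start only boundedly many additional branches, each dominated by a uniformly subcritical process. The round therefore has at most $\log^2n$ moves with probability $1-O(n^{-2})$. Its mean increments differ from $\mathbf f$ by $o(1)$.

Wormald's theorem now applies. By section 4.4, its solution is the curve (18), with $d\sigma=\phi\,dt$.

Finally, only rounds with a collision add to the cost, and each adds at most a constant times its number of moves. The expected added cost per round is $O(\log^6n/n)$. There are at most $n$ rounds, so the accumulated cost is $o(n)$ whp.
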